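# A Simple Proof of the Learnability of Finite Unions of Tree Patterns with Internal Structured Variables from Queries

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A linear term tree is a rooted ordered tree pattern whose variables may occur in the interior of the tree and are replaced by trees independently of one another. Matsumoto, Shoudai, Uchida, Miyahara and Suzuki proved that, over an infinite set of edge labels, a union of $m$ linear term tree languages is exactly learnable in polynomial time with at most $m+1$ *Equivalence* queries and $2mn^2$ *Restricted Subset* queries, where $n$ is the size of the largest counterexample. We give a simpler proof, in which the learner visits each vertex of a counterexample once and grows a variable from it. The proof also lowers the number of *Restricted Subset* queries to $5m(n-1)$. Finally, we recover the theorem for the original learning algorithm as well.

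**key words:** exact learning, query complexity, unions of term tree languages

## 1. Introduction

An HTML or XML document can be viewed as a rooted tree with ordered children and labeled edges. A *linear term tree* describes what several such documents have in common. Its edges are the shared part, and its variables mark the places where arbitrary trees may be inserted. Documents from several sources call for a finite set of these patterns. This paper concerns the learning of such a set in Angluin's exact learning model [1].

Matsumoto et al. [7, Theorem 1] showed that, over an infinite set of edge labels, a target of $m$ linear term trees can be identified in polynomial time with at most $m+1$ *Equivalence* queries and $2mn^2$ *Restricted Subset* queries. Here $n$ is the size of the largest counterexample. Their algorithm *LEARN_UNION* generalizes a counterexample in two phases, each of which rescans the tree after every change. The analysis matches first the number of edges and then the number of variables with those of a target pattern. The second step depends on finding two variables that can be contracted somewhere inside a substituted tree.

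The idea of our proof is to look only at the leaf by which a substituted tree is attached to the lower end of its variable. Unless the substituted tree is a single variable, a generalization is available at that very leaf. Either its edge becomes a variable, or its variable absorbs the whole subtree of a neighboring sibling, or its variable absorbs the parent. It is therefore enough to exhaust these moves at each vertex once, in any order. This removes the two phases, the comparison of edge and variable counts, the search for a contractible pair, and the rescanning. It also gives the bound $5m(n-1)$, which never exceeds $2mn^2$.

As for earlier work, our outer loop is that of [7] and follows Angluin's learner for monotone DNF [1]. Query learning of unions has also been studied for first-order terms [2], ordered gapped tree patterns [3] and graph patterns [9]. Lemma 1 below, with its proof by an unused label, is the compactness lemma of [7], where the notion is credited to [3], [4]. The substituted trees correspond to the clusters of top trees, and our two absorbing moves are special cases of cluster merges as described by Bille et al. [5]. A linear number of *Membership* queries is known to suffice for learning a single regular string pattern [8], or a single unordered tree pattern [6], from one positive example. We do not know of an earlier linear bound for unions of linear term trees. None of these results is assumed in our proofs.

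Sect. 2 fixes the definitions. Sect. 3 presents the one-pass algorithm and completes the proof. Sect. 4 shows that the same lemmas also give the theorem for *LEARN_UNION* itself.

## 2. Preliminaries

### 2.1 Term Trees and Term Tree Languages

Fix an infinite set $\Lambda$ of edge labels.

**Definition 1:** A *linear term tree*, or simply a *term tree*, is a finite rooted ordered tree in which every non-root vertex is joined to its parent by a *link* of one of two kinds: an *edge*, which has a label in $\Lambda$, or a *variable*. We call this link the link *of* that vertex. The *size* of a term tree is its number of vertices. A term tree without variables is *ground*.

The variables of a linear term tree have distinct labels, which play no role and are omitted. Isomorphic term trees are identified.

A *piece* is a term tree with at least two vertices and a distinguished leaf, its *port*. A piece is *trivial* if it consists of a single variable.

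A *substitution* $\theta$ for a term tree $h$ assigns a piece to each variable of $h$. The *instance* $h\theta$ is formed by replacing each variable, say from a parent $u$ to a child $v$, with its piece. The root of the piece is identified with $u$ and its port with $v$. The children of the root of the piece take, in their own order, the former position of $v$ among the children of $u$. The vertices of $h$ keep their names in $h\theta$. A variable is left unchanged by assigning it the trivial piece.

Two properties follow directly from this construction.

- **(P1)** In $h\theta$, only the root and the port of a piece can meet links outside that piece. Siblings adjacent in a piece are adjacent in $h\theta$.
- **(P2)** If $t=h\theta$ and $s=t\sigma$, then $s$ is an instance of $h$. Indeed, every variable of $t$ lies in a piece of $\theta$, so $\sigma$ just replaces each piece $g$ with an instance $g\sigma$ having the same port. All vertices and edges of $g$ remain in $g\sigma$, so $g\sigma$ is nontrivial whenever $g$ is.

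**Definition 2:** The *language* $L(t)$ of a term tree $t$ is the set of its ground instances. For a finite set $S$ of term trees, $L(S)=\bigcup_{t\in S}L(t)$.

**Lemma 1:** Let $t$ be a term tree and $S$ a finite set of term trees. Then $L(t)\subseteq L(S)$ if and only if $t$ is an instance of some $h\in S$.

*Proof.* The if part follows from (P2). For the converse, choose $c\in\Lambda$ not occurring in $S$, and change every variable of $t$ into an edge labeled $c$. The result is in $L(t)$, so it is an instance of some $h\in S$. Since $h$ has no edge labeled $c$, all the changed links lie in pieces. Changing them back exhibits $t$ as an instance of $h$. $\square$

### 2.2 Learning Model

The *target* is an unknown finite set $\mathcal T_*$ of term trees. The learner may submit a finite set $S$ of term trees in two kinds of queries [1].

1. **Restricted Subset query:** The answer is "yes" if $L(S)\subseteq L(\mathcal T_*)$ and "no" otherwise.
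2. **Equivalence query:** The answer is "yes" if $L(S)=L(\mathcal T_*)$. Otherwise it is a *counterexample*, a ground term tree lying in exactly one of the two languages.

The learner *exactly identifies* $\mathcal T_*$ if it halts and outputs a set $S$ with $L(S)=L(\mathcal T_*)$. Throughout, $m=|\mathcal T_*|$ and $n$ is the size of the largest counterexample received, with $n=1$ if there is none. The learner is given neither number.

## 3. Learning Finite Unions of Term Tree Languages

The main result concerns the algorithm *ONE_PASS* of Fig. 1. The moves it uses are specified in Definition 3.

**Theorem 1:** The algorithm *ONE_PASS* exactly identifies any finite set $\mathcal T_*$ of linear term trees in polynomial time, using at most $m+1$ *Equivalence* queries and at most $5m(n-1)\le 2mn^2$ *Restricted Subset* queries.

```
Algorithm ONE_PASS
1  S := ∅;
2  while the Equivalence query on S returns a counterexample T do
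3      t := T;
4      foreach non-root vertex v of T, in any order, do
5          if v is still a vertex of t then
6              while t has an accepted move at v do apply it to t;
7      S := S ∪ {t};
8  output S;
```

**Fig. 1** The algorithm *ONE_PASS*. The execution of line 6 is called the *turn* of $v$.

**Definition 3:** Let $v$ be a non-root vertex of a term tree $t$. If the link of $v$ is an edge, there is one *move at $v$*:

- **(a)** Change this edge into a variable.

If the link of $v$ is a variable, the *moves at $v$* are the following.

- **(b)** If $v$ has a sibling immediately to its left or right, delete one such sibling together with all its descendants.
- **(c)** If $v$ has no sibling and its parent $p$ is not the root, delete $p$ and put $v$ in its place. The vertex $v$ keeps its descendants, and its link remains a variable.

A move from $t$ to $t'$ is *accepted* if $L(t')\subseteq L(\mathcal T_*)$.

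There are at most two moves at $v$, and neither deletes $v$. Each is tested by one *Restricted Subset* query. Every move removes an edge or a vertex and creates neither, so every turn ends.

**Lemma 2:** (i) If a move takes $t$ to $t'$, then $t=t'\sigma$ for some $\sigma$.

(ii) Let $t=h\theta$ with $h\in\mathcal T_*$, and let $g$ be a piece of $\theta$. Every move of $g$ that does not delete the port of $g$ is an accepted move of $t$.

*Proof.* (i) Let the move be at $v$. In $t$, the link of $v$ and the links of the deleted vertices form a piece with port $v$. Substituting this piece for the link of $v$ in $t'$ restores $t$.

(ii) The deleted vertices include neither the root nor the port of $g$. By (P1), they meet the same links in $t$ as in $g$, and adjacent siblings of $g$ are adjacent in $t$. Hence the move is also a move of $t$. It only replaces $g$ with another piece having the same port, so its result is again an instance of $h$. By Lemma 1, it is accepted. $\square$

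**Lemma 3:** If $T\in L(\mathcal T_*)$, then the term tree $t$ added in line 7 satisfies $T\in L(t)$ and $t\in\mathcal T_*$.

*Proof.* By Lemma 2(i) and (P2), every tree held during the pass is an instance of the final tree $t$. In particular, $T\in L(t)$. Since $T\in L(\mathcal T_*)$ and only accepted moves are applied, $L(t)\subseteq L(\mathcal T_*)$. Lemma 1 gives $t=h\theta$ with $h\in\mathcal T_*$.

Suppose that $\theta$ has a nontrivial piece $g$. Its port $v$ is a non-root vertex of $t$, so $v$ had a turn. Let $s=t\sigma$ be the tree at the end of that turn. By (P2), $s$ is an instance of $h$ with the nontrivial piece $g\sigma$, whose port is $v$.

A nontrivial piece always has a move at its port. For if none of (a), (b), (c) applies, then the port is a leaf, is the only child of the root, and is joined to it by a variable, so the piece is trivial. By Lemma 2(ii), $s$ therefore has an accepted move at $v$. This contradicts the end of the turn. Thus all pieces of $\theta$ are trivial, and $t=h$. $\square$

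*Proof of Theorem 1.* Initially $S\subseteq\mathcal T_*$. While this inclusion holds, a counterexample lies in $L(\mathcal T_*)-L(S)$, so by Lemma 3 line 7 adds a member of $\mathcal T_*-S$. Hence there are at most $m$ counterexamples and $m+1$ *Equivalence* queries, and the last answer certifies the output.

For a fixed counterexample, each test of the condition in line 6 has one of three outcomes:

- an edge becomes a variable, after one query;
- at least one vertex is deleted, after at most two queries;
- a turn ends, after at most two queries.

Each outcome occurs at most $n-1$ times. A counterexample thus costs at most $5(n-1)$ *Restricted Subset* queries, and $5(n-1)<2n^2$ for every $n$. Each move is a linear-time operation on a tree of size at most $n$, and $S$ contains at most $m$ such trees. The running time is therefore polynomial. $\square$

For an example, write a term tree as the list of links below its root, with the links below each child in parentheses and with $*$ for a variable. Let $\mathcal T_*=\{*(a)\}$ and $T=b(c)\;d(e(a))$. If the lower end of the edge $e$ has the first turn, then moves (a), (c) and (b) give

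$$b(c)\;d(e(a))\ \longrightarrow\ b(c)\;d({*}(a))\ \longrightarrow\ b(c)\;{*}(a)\ \longrightarrow\ {*}(a).$$

The only remaining turn tests $*(*)$, which is rejected.

## 4. The Original Learning Algorithm

Theorem 1 already establishes the learnability result of [7] with all its bounds. Since the statement in [7] names the algorithm *LEARN_UNION*, we also prove it in that form.

Call a move (b) or (c) a *contraction* if it deletes exactly one vertex and the link of that vertex is a variable. Contractions undo the substitution of the three pieces made of two variables, so they are the operations of [7, Definition 3].

*LEARN_UNION* is Fig. 1 with lines 4–6 replaced by two phases. The first scans the moves (a) of $t$, applies the first accepted one and starts again, until a scan finds none. The second does the same with contractions.

**Theorem 2** ([7, Theorem 1])**:** The algorithm *LEARN_UNION* exactly identifies any finite set $\mathcal T_*$ of linear term trees in polynomial time, using at most $m+1$ *Equivalence* queries and at most $2mn^2$ *Restricted Subset* queries.

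*Proof.* A scan costs at most $k$ queries in the first phase when $k$ edges remain, and at most $2k$ in the second when $k$ links remain. In each phase, $k$ decreases from one scan to the next. A counterexample therefore costs at most $3\sum_{k<n}k<2n^2$ queries, and polynomial time.

It remains to verify Lemma 3 for this algorithm, since the first paragraph of the proof of Theorem 1 then applies unchanged. As before, the final tree satisfies $T\in L(t)$ and $t=h\theta$ with $h\in\mathcal T_*$. Let $g$ be a piece of $\theta$, and let $s=t\sigma$ be the tree at the end of the first phase. An edge of $g$ would lie in $g\sigma$ by (P2), and would give an accepted move (a) of $s$ by Lemma 2(ii). So $g$ contains only variables.

Suppose that $g$ is nontrivial. Choose a leaf $w$ of $g$, different from the port if possible. If $w$ has a sibling in $g$, then $g$ has at least two leaves, so $w$ is not the port, and a move (b) at an adjacent sibling deletes just $w$. Otherwise the parent of $w$ is not the root of $g$, and move (c) at $w$ deletes just that parent. Either move is a contraction that keeps the port, so it is accepted by Lemma 2(ii). This contradicts the end of the second phase. Hence all pieces are trivial, and $t=h$. $\square$

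## 5. Conclusion

We have derived the learnability of finite unions of linear term tree languages from compactness and one observation: a nontrivial piece can be generalized at its port. In Sect. 3 this gave a learner that makes a single pass over each counterexample. In Sect. 4 the same lemmas gave the theorem for the algorithm of Matsumoto et al. Table 1 compares the two algorithms. We have not determined whether the order $mn$ of the number of queries is optimal.

**Table 1** Upper bounds for learning $m$ linear term trees when $\Lambda$ is infinite.

| Algorithm | Treatment of a counterexample | *Equivalence* | *Restricted Subset* |
|---|---|---|---|
| *LEARN_UNION* ([7], Sect. 4) | two phases of repeated scans | $m+1$ | $2mn^2$ |
| *ONE_PASS* (Sect. 3) | one pass, in any order | $m+1$ | $5m(n-1)$ |
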